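# The Price of Coherent Debiasing for Overlapping Subgroups in a Sparse Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping subgroups in an observational study can be analyzed by cutting them into disjoint atoms, debiasing the atom effects, and averaging. The resulting estimates are coherent: they add up as the true effects do. We ask what coherence costs. Consider a Gaussian linear model with $n$ subjects, $G$ atoms with equally sized treatment arms, and $p\ge n$ well-conditioned covariates of bounded imbalance, $s$ of which affect the outcome. Put $k=s\log p$. When $k$ is at most a small multiple of $n$ and $Gs^2\le p^{1-\eta}$ for a fixed $\eta>0$, the minimax error of coherent estimation for a least favorable list of $K$ subgroups has order
$$\frac1{\sqrt n}+\frac1n\sqrt{k\big(k+\min\{\log K,\sqrt{kG}\}\big)}.$$
Thus a short list can be handled at the root-$n$ rate when $k\lesssim n^{1/2}$. A single table of atom estimates that must serve every subgroup does so, for $G\asymp n$, if and only if $k\lesssim n^{1/3}$. A polynomial-time method reaches $k\lesssim(n\log p)^{1/4}$, matching a lower bound for low-degree polynomials. Debiasing atom by atom requires $k\lesssim\sqrt{n/G}$.

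## 1 Introduction

### 1.1 Motivation and our contribution

Subgroups of clinical interest overlap: one patient may be female, elderly and diabetic. Guo, Wei, Wu and Wang (2021, Section 5.2) deal with this by splitting the subgroups into disjoint pieces, which we call *atoms*. They debias the vector $\theta$ of atom effects against high-dimensional confounders and estimate the subgroup effects $\beta=A\theta$ by $A\hat\theta$, where $A$ records the share of each atom in each subgroup. A calibrated bootstrap then gives a lower confidence bound for the best subgroup.

Their debiasing step never uses $A$. One table of atom estimates therefore serves every union of atoms, including subgroups thought of later. The estimates are also *coherent*: the estimate for a disjoint union is the weighted average of the estimates for its parts.

Can the atoms be debiased once and for all in this way? Averaging reduces noise but need not reduce bias, and ten binary traits already generate up to 1024 atoms. Assumption 6(i) of Guo et al. (2021) requires each nodewise residual to have squared norm of order $n$, which keeps the number of disjoint atoms bounded. We let their number $G$ grow as fast as $n$.

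We work in the Gaussian model of Section 2 and write $k=s\log p$. All lower bounds assume $Gs^2\le p^{1-\eta}$. Our contributions are as follows.

First, we determine the minimax rate of coherent estimation up to constants (Theorems 1 and 2). Root-$n$ accuracy for every subgroup is possible if and only if $k^2\lesssim n$ and $k^3G\lesssim n^2$. The first condition is the familiar one for a single coefficient. When only the second fails, each subgroup has a root-$n$ estimator, but no coherent collection of such estimators exists. The failure can produce a false discovery with probability tending to one (Corollary 2).

Second, we bound the accuracy of two restricted classes of methods (Theorem 3). Atom-by-atom debiasing can lose a factor $\sqrt G$, even for one prespecified subgroup. Polynomials of degree $\log p$ cannot improve on the sparsity range reached by our polynomial-time method.

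Third, we show that the loss disappears if a list of at most $p$ subgroups is given to the debiasing step. Under a gap condition, the calibrated bootstrap is then asymptotically sharp for subgroups of nonvanishing size, however many atoms there are. For a fixed number of subgroups it needs only $k=o(\sqrt n)$ (Corollary 1).

### 1.2 Related literature

Our question comes from subgroup analysis. The calibration we use is due to Guo and He (2021) and Guo et al. (2021). Ben-Michael et al. (2023) construct weights that balance covariates both within subgroups and globally, since both kinds of balance matter for the overall effect. Our short-list constraint extends that idea to a list of aggregates. Discrepancies between aggregated and direct estimates are discussed by Irish et al. (2026) and Persson et al. (2026). We know of no earlier minimax theory for the cost of coherence across subgroups.

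Our estimator builds on debiased inference (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014) and residual balancing (Athey et al., 2018). The rate $n^{-1/2}+k/n$ for one coefficient is known (Cai and Guo, 2017; Bradic et al., 2022), and our case $K=1$ is a version of it. Xie and Huang (2026) study rates and computational barriers for one given linear functional. For a block of $G$ coefficients without group sparsity, the condition of Mitra and Zhang (2016, Theorem 1) reads $k(1+G/\log p)^{1/2}=o(\sqrt n)$. It controls the full Euclidean norm of the remainder. We need control only in each fixed direction, and in polynomial time we reduce the exponent from $1/2$ to $1/4$. Lee et al. (2017) encounter the persistence of bias under averaging in distributed regression.

Asking one estimator to serve many functionals is the plug-in problem of Bickel and Ritov (2003). Our screening statistic comes from sparse principal component analysis (Johnstone and Lu, 2009; Berthet and Rigollet, 2013), as does the use of block size to trade time for accuracy (Ding et al., 2024). The lower bounds use sparse mixtures as in Cai and Guo (2017) and the low-degree method described by Kunisky et al. (2019).

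## 2 Model setup and challenges

There are $G$ atoms, each with $m\ge2$ treated and $m$ control subjects, so $n=2mG$. Subjects are independent. A subject in atom $g$ and arm $t\in\{0,1\}$ has
$$X_i\sim N(\mu_{gt},\Sigma),\qquad Y_i=\phi_g+\theta_g t+X_i'\gamma+\varepsilon_i,\qquad \varepsilon_i\sim N(0,\sigma^2),\tag{1}$$
where $X_i\in\mathbb R^p$ is independent of $\varepsilon_i$. All parameters are unknown. The outcome model is that of Guo et al. (2021), with atom-by-treatment interactions. Confounding arises because $\mu_{g1}\ne\mu_{g0}$. Only $\gamma$ is assumed sparse.

A subgroup is a nonempty set $S\subset[G]$. Its share is $\pi_S=|S|/G$ and its effect is $\beta_S=|S|^{-1}\sum_{g\in S}\theta_g$. A coherent estimator has the form $\hat\beta_S=|S|^{-1}\sum_{g\in S}\hat\theta_g$. For a list $\mathcal S$ of at most $K$ subgroups, its risk is
$$\mathcal R(\hat\theta;\mathcal S)=\sup_{P\in\mathcal P}\ \max_{S\in\mathcal S}\ \big\{\pi_S\,\mathbb E_P(\hat\beta_S-\beta_S)^2\big\}^{1/2},$$
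with $\mathcal P$ given in Assumption 1. The factor $\pi_S$ puts all subgroups on the scale $n^{-1/2}$. The maximum is outside the expectation, so the risk contains no charge for multiplicity. The estimator may depend on $\mathcal S$. When it must serve all subgroups, we set $K=\infty$.

**Example 1 (A confounder that changes sign).** Here is an informal account of the difficulty. Suppose a sparse index of the covariates has imbalance $+\Delta$ between the arms inside $S$ and $-\Delta$ outside $S$. Suppose its coefficient in the outcome is of order $\sqrt{k/n}$, too small to detect. If the imbalance also goes undetected, the bias for $S$ is $\Delta\sqrt{k/n}$.

An analyst who knows $S$ pools the atoms with the right signs and detects the imbalance once $\Delta^2\gg k/n$. One who does not must pool squared imbalances and needs $\Delta^2\gg(k+\sqrt{kG})/n$. One who looks at a single atom needs $\Delta^2\gg kG/n$.

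**A reduction.** Let $D$ be the $G\times p$ matrix with rows $\sqrt{m/2}\,(\bar X_{g1}-\bar X_{g0})'$, and let $y_g=\sqrt{m/2}\,(\bar Y_{g1}-\bar Y_{g0})$. Taking $m-1$ orthonormal contrasts within each atom and arm gives a residual sample $(\tilde X_t,\tilde Y_t)$ for each arm, with $N=G(m-1)\ge n/4$ rows. Then
$$D=\zeta+W,\qquad y=\sqrt{m/2}\,\theta+D\gamma+\xi,\qquad \tilde Y_t=\tilde X_t\gamma+\tilde\varepsilon_t.\tag{2}$$
Here $\zeta$ has rows $\sqrt{m/2}\,(\mu_{g1}-\mu_{g0})'$. The rows of $W,\tilde X_0,\tilde X_1$ are $N(0,\Sigma)$, the entries of $\xi,\tilde\varepsilon_0,\tilde\varepsilon_1$ are $N(0,\sigma^2)$, and all are independent.

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The submatrix of $F$ with columns in $I$ is $F_I$, while $F^I$ is $F$ with its other columns set to zero. Let $\|F\|_{[b]}=\max_{|I|\le b}\|F_I\|$ and $a_S=\mathbf 1_S/\sqrt{|S|}$. For $\log p\le d\le k$, define
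$$\omega(d)=\min\{\log K,\sqrt{Gd}\},\qquad \psi(d)=\frac kn\Big\{1+\frac{\omega(d)}d\Big\}^{1/2}.$$

## 3 Methodology

Choose an integer block size $1\le b\le s$, and put $d=b\log p$ and $\tau^2=d+\omega(d)$. Call the list *short* if $\log K\le\sqrt{Gd}$ and *long* otherwise. The tuning constants $C_1,C_2,C_3$ are large and depend only on the constant $M$ of Assumption 1.

**Step 1 (long lists only).** Start with $J=\emptyset$. While there is a nonempty $I\subset[p]\setminus J$ with $|I|\le b$ and
$$\lambda_{\max}\Big(D_I'D_I-\frac GN\tilde X_{0,I}'\tilde X_{0,I}\Big)>C_1\tau^2,$$
add the first such $I$ to $J$.

**Step 2.** Let $U\in\mathbb R^{N\times G}$ minimize $\|U\|_F$ subject to $\|U\|\le C_2$ and
$$\begin{aligned}\max_{S\in\mathcal S}\|a_S'(D-U'\tilde X_1)\|_{[b]}&\le C_2\tau&&\text{for a short list,}\\ \|D^J-U'\tilde X_1\|_{[b]}&\le C_2\tau&&\text{for a long list.}\end{aligned}$$
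Set $U=0$ if the constraints are infeasible.

**Step 3.** Let $\hat\gamma$ minimize $\|\tilde Y_1-\tilde X_1\gamma\|^2/(2N)+C_3\sqrt{\log p/N}\,\|\gamma\|_1$, and replace it by zero if $\|\hat\gamma\|>2M$. Set
$$\hat\theta=\sqrt{2/m}\,\big\{y-D\hat\gamma-U'(\tilde Y_1-\tilde X_1\hat\gamma)\big\}.$$

**Step 4.** Let $\hat\sigma=\|\tilde Y_1-\tilde X_1\hat\gamma\|/\sqrt N$. Draw independent standard normal vectors $\xi^*,\varepsilon^*$ and put $\hat\theta^*=\hat\theta+\hat\sigma\sqrt{2/m}\,(\xi^*-U'\varepsilon^*)$. For $r\in(0,1/2)$, form the calibrated statistic of Guo et al. (2021),
$$T^*=\max_{S\in\mathcal S}\big\{\hat\beta_S^*+(1-n^{r-1/2})(\hat\beta_{\max}-\hat\beta_S)\big\}-\hat\beta_{\max},$$
where $\hat\beta_{\max}=\max_{S\in\mathcal S}\hat\beta_S$. The lower confidence bound $\hat L$ is $\hat\beta_{\max}$ minus the bootstrap $(1-\alpha)$-quantile of $T^*$.

Step 1 is what allows the procedure to work without a list. Most columns of $D$ are mostly noise. Such a column has norm of order $\sqrt G$, but its component along any fixed $a_S$ is small, so it can be left unbalanced. Few columns carry real imbalance, and those can be balanced in all $G$ directions at once. For a long list, $\hat\theta$ does not depend on $\mathcal S$.

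For $b=1$, Step 1 is a thresholding rule, Step 2 is a semidefinite program, and $s$ need not be known. The program has polynomial size if $K\le p$ or $K=\infty$. For general $b$, the procedure examines up to $p^b$ column sets.

## 4 Theoretical investigation and a comparison

### 4.1 Theoretical investigation for the proposed estimator

**Assumption 1.** For a fixed $M\ge2$, the class $\mathcal P$ consists of all laws (1) with $\|\gamma\|_0\le s$, $\|\gamma\|\le M$ and $\max_g\|\mu_{g1}-\mu_{g0}\|\le M$, and with $\sigma^2$ and the eigenvalues of $\Sigma$ in $[1/M,M]$.

**Assumption 2.** The sample size is sufficiently large, $p\ge n$, $s\ge1$, and $k=s\log p\le c_0n$ for a small constant $c_0=c_0(M)\le1/4$.

The bound on $\mu_{g1}-\mu_{g0}$ plays the role of an overlap condition. Below, $c$ and $C$ are positive constants depending only on $M$ and on the constant $\eta$ of Assumption 3.

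**Theorem 1.** *Under Assumptions 1–2, for every list of at most $K$ subgroups, every $1\le b\le s$ and every $S\in\mathcal S$,*
$$\sqrt{\pi_S}\,(\hat\beta_S-\beta_S)=\frac2{\sqrt n}\,a_S'(\xi-U'\tilde\varepsilon_1)+\mathrm{Rem}_S,\qquad \mathbb P\{|\mathrm{Rem}_S|>C\psi(b\log p)\}\le Cp^{-10}.$$
*Given the covariates, $\xi-U'\tilde\varepsilon_1\sim N(0,\sigma^2(I_G+U'U))$. Moreover,*
$$\mathcal R(\hat\theta;\mathcal S)\le C\{n^{-1/2}+\psi(b\log p)\}.$$

Let $\beta_{\max}=\max_{S\in\mathcal S}\beta_S$, let $H$ be the set of subgroups attaining it, and let $\hat S$ maximize $\hat\beta_S$. Put $\mathrm{gap}=\beta_{\max}-\max_{S\in\mathcal S\setminus H}\beta_S$, which is infinite if $H=\mathcal S$.

**Corollary 1 (Sharp inference with many atoms).** *Under Assumptions 1–2, take $b=1$ and let $K\le p$, with $\min_{S\in\mathcal S}\pi_S$ bounded away from zero. Put $\ell=\sqrt{\log(2K)}$. If*
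$$k\ell=o(\sqrt n),\qquad n^{r-1/2}\ell^2\to0,\qquad n^r\,\mathrm{gap}/\ell\to\infty,$$
*then $\mathbb P(\hat L\le\beta_{\max})\to1-\alpha$ and $\mathbb P(\hat L\le\beta_{\hat S})\to1-\alpha$.*

None of these conditions involves $G$. The proofs are in Supplementary Material Section A.

### 4.2 Theoretical investigation for arbitrary coherent estimators

**Assumption 3.** $Gs^2\le p^{1-\eta}$ for a fixed $\eta\in(0,1)$.

For $G=1$ this is the usual condition in lower bounds for sparse regression.

**Theorem 2.** *Under Assumptions 1–3, for every $K$ there is a list $\mathcal S$ of at most $K$ subgroups such that every estimator $\hat\theta$ satisfies $\mathcal R(\hat\theta;\mathcal S)\ge c\{n^{-1/2}+\psi(k)\}$. Together with Theorem 1 at $b=s$, this gives*
$$\max_{|\mathcal S|\le K}\ \inf_{\hat\theta}\ \mathcal R(\hat\theta;\mathcal S)\ \asymp\ \frac1{\sqrt n}+\frac1n\sqrt{k\big(k+\min\{\log K,\sqrt{kG}\}\big)}.$$

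For the list of all subgroups, the rate is
$$\frac1{\sqrt n}+\frac kn+\frac{k^{3/4}G^{1/4}}n .$$
Running Section 3 separately for each $S$, with $K=1$, attains the first two terms for every subgroup. The last term is therefore the price of coherence.

The next result shows that this price is not due to rare large errors. Let $P_0$ be the law under which all covariates and outcomes are independent $N(0,1)$. Call $\hat\theta$ *equivariant* if, for every $v\in\mathbb R^G$, adding $v_g$ to the treated outcomes of each atom $g$ adds $v$ to $\hat\theta$.

**Corollary 2 (Spurious heterogeneity).** *Under Assumptions 1–3, let $G\to\infty$ and $k^3G/n^2\to\infty$. Let $\hat\theta$ be equivariant and chosen without reference to a list. Suppose that under $P_0$ it has the natural accuracy $\|\hat\theta\|=O_p(G/\sqrt n)$ and $\hat\beta_{[G]}=O_p(n^{-1/2})$. Then there are laws in $\mathcal P$ with $\theta=0$, and subgroups $S_n$ with $\pi_{S_n}\to1/2$, under which $\sqrt n\,\hat\beta_{S_n}\to+\infty$ in probability.*

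For any list containing $S_n$, a lower confidence bound within $O_p(n^{-1/2})$ of $\hat\beta_{\max}$ then has coverage tending to zero.

### 4.3 A comparison: atom-by-atom, low-degree and optimal debiasing

Say that $\hat\theta$ has *degree $d$* if each $\hat\theta_g$ is a polynomial of degree at most $d$ in the covariates, with coefficients that are arbitrary functions of the outcomes.

Let $\mathcal C$ consist of all outcomes, $\tilde X_0$, $\tilde X_1$, and the sums $\bar X_{g0}+\bar X_{g1}$. The data are equivalent to $(\mathcal C,D)$. Call $\hat\theta$ *separable* if each $\hat\theta_g$ is a function of $\mathcal C$ and the $g$th row of $D$.

**Remark 1.** The nodewise debiased Lasso is separable when its penalty levels are nonrandom and the atom intercepts and interactions are unpenalized. Indeed, partialling out those terms leaves only the residual samples in the outcome regression. In the $g$th nodewise regression it leaves the residual samples and the $g$th row of $D$. Guo et al. (2021) also penalize the interactions, which is suited to sparse $\theta$. Theorem 2 covers that version, but Theorem 3(ii) need not.

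**Theorem 3.** *Suppose Assumptions 1–3 hold.*

*(i) For every $K$ and $\log p\le d\le k$, there is a list $\mathcal S$ of at most $K$ subgroups such that every estimator of degree $d$ satisfies*
$$\mathcal R(\hat\theta;\mathcal S)\ge c\big[n^{-1/2}+\min\{\psi(d),\sqrt{k/n}\}\big].$$

*(ii) For every separable estimator and every subgroup $S$,*
$$\sup_{P\in\mathcal P}\{\mathbb E_P(\hat\beta_S-\beta_S)^2\}^{1/2}\ge c\min\{\sqrt G\,k/n,\ \sqrt{k/n}\}.$$

When $\psi(d)\le\sqrt{k/n}$, part (i) matches Theorem 1 at $d=b\log p$, including logarithmic factors. Logarithmic degree is a standard proxy for polynomial time. Part (i) is thus evidence of a computational barrier, not a proof of one. Table 1 collects the consequences.

**Table 1.** Order of the largest $k=s\log p$ compatible with root-$n$ risk, under Assumptions 1–3.

| Task and method | General $G$ | $G\asymp n$ | Status |
|---|---|---|---|
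| Known list, $K\le p$ | $n^{1/2}$ | $n^{1/2}$ | Necessary for some list; attained for all in polynomial time |
| All subgroups, any estimator | $\min\{n^{1/2},(n^2/G)^{1/3}\}$ | $n^{1/3}$ | Necessary and sufficient |
| All subgroups, efficient estimator | $\min\{n^{1/2},(n^2\log p/G)^{1/4}\}$ | $(n\log p)^{1/4}$ | Necessary at degree $\log p$; attained in polynomial time |
| One subgroup of fixed share, separable estimator | $(n/G)^{1/2}$ | None | Necessary |

The proofs for Sections 4.2 and 4.3 are in Supplementary Material Section B.

## 5 Conclusion

In model (1), debiasing the atoms first and choosing the subgroups afterwards has a cost, and we have found its minimax order. When a moderate list of subgroups is available, it should enter the debiasing step. The estimates then remain coherent, and sharp inference on the selected subgroup is possible with any number of atoms. Our analysis assumes Gaussian covariates, equal arm sizes and a common outcome slope. The minimax rate for $p$ smaller than Assumption 3 allows, and the practical choice of the tuning constants, remain open.

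## Supplementary Material

### A Proofs for Section 4.1

#### A.1 Preliminaries

We use three published facts. Let $\Gamma$ be a $q\times l$ standard Gaussian matrix and let $x>0$.

**(F1)** For fixed $F$, $\|F\Gamma\|\le\|F\|_F+\|F\|(\sqrt l+x)$ with probability at least $1-e^{-x^2/2}$ (Halko et al., 2011, Propositions 10.1 and 10.3).

**(F2)** $\|\Gamma'\Gamma-qI_l\|\le2\sqrt q(\sqrt l+x)+(\sqrt l+x)^2$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(F3)** Under Assumptions 1–2, with probability at least $1-Cp^{-10}$, the Lasso error $h=\gamma-\hat\gamma$ satisfies
$$\|h\|_1\le Cs\sqrt{\log p/n},\qquad \|h\|\le C\sqrt{k/n},\qquad \|\tilde X_1h\|^2\le Ck$$
(Bickel et al., 2009, with the restricted eigenvalue bound of Raskutti et al., 2010). For small $c_0$, the truncation in Step 3 is inactive on this event.

Note that $\|\zeta\|_F^2\le M^2n/4$, $G\le N$, and $b\le d\le\tau^2\le n$.

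**Lemma 1.** *Let $F$ be a fixed matrix with $p$ columns, $\|F\|\le C'\sqrt n$ and $\|F\|_F\le C'\tau\sqrt n$. Put $U_F=\tilde X_1\Sigma^{-1}F'/N$. With probability at least $1-4e^{-23\tau^2}$,*
$$\|U_F\|\le C''\quad\text{and}\quad\|F-U_F'\tilde X_1\|_{[b]}\le C''\tau,$$
*where $C''$ depends only on $M$ and $C'$.*

*Proof.* Take $x=7\tau$ in (F1) and (F2). Write $\tilde X_1=\Gamma\Sigma^{1/2}$ and $\Phi=F\Sigma^{-1/2}$. Then $U_F'=\Phi\Gamma'/N$, and (F1) gives the first bound.

Next, $F-U_F'\tilde X_1=\Phi(I_p-\Gamma'\Gamma/N)\Sigma^{1/2}$. Fix $I$ with $|I|=b$. Let the columns of $O$ be an orthonormal basis for the range of $(\Sigma^{1/2})_I$, and put $B=O'\Gamma'\Gamma O/N$. It suffices to bound
$$\Phi(I_p-\Gamma'\Gamma/N)O=\Phi O(I_b-B)-\Phi(I_p-OO')\Gamma'\Gamma O/N.$$
By (F2), $\|I_b-B\|\lesssim\tau/\sqrt n$. So the first term has norm $O(\tau)$, and $\|B\|=O(1)$.

The matrices $\Gamma O$ and $\Gamma(I_p-OO')$ are independent. Given $\Gamma O$, the second term is distributed as $\Phi(I_p-OO')\Gamma_0B^{1/2}/\sqrt N$, with $\Gamma_0$ a $p\times b$ standard Gaussian matrix. By (F1) its norm is $O(\tau)$. A union bound over at most $p^b\le e^{\tau^2}$ sets finishes the proof. ∎

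**Lemma 2.** *For a long list, with probability at least $1-Cp^{-10}$,*
$$\|\zeta^{J^c}\|_{[b]}\le C\tau,\qquad\|D^J\|\le C\sqrt n,\qquad\|D^J\|_F\le C\tau\sqrt n.$$

*Proof.* Here $\tau^2=d+\sqrt{Gd}$. Let $\Pi_I$ project onto the range of $\zeta_I$. Apply (F1) and (F2) with $x=5\sqrt d$ and take a union bound. With the stated probability, all $|I|\le b$ satisfy
$$\|W_I'W_I-G\Sigma_{II}\|+\Big\|\frac GN\tilde X_{0,I}'\tilde X_{0,I}-G\Sigma_{II}\Big\|\le C\tau^2,\qquad\|\Pi_IW_I\|\le C\sqrt d.$$
For a $b$-sparse unit vector $v$, the second bound gives $2|\langle\zeta v,Wv\rangle|\le\frac12\|\zeta v\|^2+Cd$. Hence, for some $C_0=C_0(M)$,
$$\tfrac12\|\zeta v\|^2-C_0\tau^2\ \le\ \|Dv\|^2-\frac GN\|\tilde X_0v\|^2\ \le\ \tfrac32\|\zeta v\|^2+C_0\tau^2.$$
The left inequality and the stopping rule give the first claim.

If $C_1\ge C_0+3/2$, the right inequality shows that each added set has $\|\zeta_I\|_F^2\ge\tau^2$. These sets are disjoint, so
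$$|J|\le b\|\zeta\|_F^2/\tau^2\le Cnb/\tau^2,\qquad |J|\log p\le Cn.$$
Apply (F1) with $x=5\sqrt{|I|\log p}$ and take a union bound over all nonempty $I$. With probability at least $1-Cp^{-10}$, we get $\|W_I\|^2\le C(G+|I|\log p)$ for every $I$. Therefore $\|D^J\|\le\|\zeta\|_F+\|W_J\|\le C\sqrt n$. Using the same bound for single columns,
$$\|D^J\|_F^2\le Cn+C|J|(G+\log p)\le Cn+CnbG/\tau^2\le Cn\tau^2,$$
because $bG\le\tau^4$. ∎

#### A.2 Proof of Theorem 1

We first show that for each $S\in\mathcal S$, with probability at least $1-Cp^{-10}$,
$$\|a_S'(D-U'\tilde X_1)\|_{[b]}\le C\tau.\tag{3}$$
For a fixed unit vector $a$, we have $W'a\sim N(0,\Sigma)$. By (F1), $\|a'W\|_{[b]}\le C\tau$ with probability at least $1-e^{-23\tau^2}$.

*Short list.* Apply Lemma 1 to $F=\zeta$ and to each row vector $F=a_S'\zeta$, noting that $U_{a'\zeta}=U_\zeta a$. Since $K\le e^{\tau^2}$ and $D=\zeta+W$, a union bound shows that $U_\zeta$ is feasible in Step 2 with the required probability. Then (3) holds by construction.

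*Long list.* The matrix $D^J$ is independent of $\tilde X_1$. By Lemma 2 and a conditional application of Lemma 1, $U_{D^J}$ is feasible with the required probability. Write
$$a_S'(D-U'\tilde X_1)=a_S'(D^J-U'\tilde X_1)+a_S'\zeta^{J^c}+a_S'W^{J^c}.$$
Step 2 controls the first term and Lemma 2 the second. The third satisfies $\|a_S'W^{J^c}\|_{[b]}\le\|a_S'W\|_{[b]}$, however $J$ depends on $W$. This proves (3).

By (2), the expansion in Theorem 1 holds with $\mathrm{Rem}_S=2n^{-1/2}a_S'(D-U'\tilde X_1)h$. Its leading term has the stated law because $U$ depends only on the covariates. Sorting the entries of $h$ by magnitude and cutting them into blocks of size $b$ gives
$$|wh|\le\|w\|_{[b]}\big(\|h\|+\|h\|_1/\sqrt b\big)$$
for any row vector $w$. With (3), (F3) and $b\le s$,
$$|\mathrm{Rem}_S|\le C\frac\tau{\sqrt n}\,s\sqrt{\frac{\log p}{nb}}=C\frac kn\frac\tau{\sqrt d}=C\psi(d).$$

For the risk bound, note that $\|U\|\le C_2$ and $\|h\|\le3M$ always hold. The leading term therefore has variance at most $C/n$. Also $\sqrt n\,|\mathrm{Rem}_S|\le C(\|a_S'D\|+\|\tilde X_1\|_F)$, which has $L^4$ norm at most $C\sqrt{np}\le Cp$. By Cauchy–Schwarz, the exceptional event contributes at most $Cn^{-1}p^{-3}$ to $\mathbb E\,\mathrm{Rem}_S^2$. ∎

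#### A.3 Proof of Corollary 1

Put $Z_S=2\pi_S^{-1/2}a_S'(\xi-U'\tilde\varepsilon_1)$. Given the covariates, these are centered Gaussian variables with variances between two positive constants, so $\max_S|Z_S|=O_p(\ell)$.

Since $K\le p$, we have $\psi(\log p)\le\sqrt2\,k/n$. Theorem 1 and a union bound give $\sqrt n\max_S|\mathrm{Rem}_S|=o_p(1/\ell)$. The gap condition then implies $\mathbb P(\hat S\in H)\to1$ and
$$\sqrt n(\hat\beta_{\max}-\beta_{\max})=\max_{S\in H}Z_S+o_p(1/\ell).$$

Let $Z^*$ be a conditionally independent copy of $Z$. Then
$$\sqrt n\,T^*=\max_S\{(\hat\sigma/\sigma)Z_S^*-n^r(\hat\beta_{\max}-\hat\beta_S)\}.$$
The subtracted term is uniformly $O_p(n^{r-1/2}\ell)=o_p(1/\ell)$ on $H$. Off $H$, its minimum divided by $\ell$ tends to infinity in probability. By (F3) and $\ell^2\le2k$, we have $\hat\sigma/\sigma-1=O_p(\sqrt{k/n})=o_p(\ell^{-2})$. Hence $\sqrt n\,T^*=\max_HZ_S^*+o_p(1/\ell)$.

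Let $F_n$ be the distribution function of $\max_HZ_S$ given the covariates. By Nazarov's inequality, the maximum of $K$ centered Gaussian variables with standard deviations at least $\underline\sigma$ has density at most $(\sqrt{2\log K}+2)/\underline\sigma$ (Chernozhukov et al., 2017). So $F_n$ is $O(\ell)$-Lipschitz.

It follows that the bootstrap distribution function of $\sqrt n\,T^*$ is uniformly within $o_p(1)$ of $F_n$, and that $F_n\{\sqrt n(\hat\beta_{\max}-\beta_{\max})\}$ is asymptotically uniform on $[0,1]$. This proves the first limit. The second follows because $\mathbb P(\beta_{\hat S}=\beta_{\max})\to1$. ∎

### B Proofs for Sections 4.2 and 4.3

#### B.1 A family of alternatives

Complete the transformation in (2) to an orthogonal one by adding the normalized sum of the two arm means of each atom. The data become $\mathbf y\in\mathbb R^n$ and $\mathbf X\in\mathbb R^{n\times p}$, whose first $G$ rows are $(y,D)$. This preserves degree in the covariates. Under $P_0$ all entries are independent $N(0,1)$. We write $\mathbb E_0$ and $\mathrm{Var}_0$ for moments under $P_0$.

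Put $c_*=(\eta/10)^2$ and $\kappa^2=c_*k/n$, and let $\rho>0$ satisfy $G\rho^2\le c_*n$. Take $z\in\{\pm1\}^G$, padded with zeros to length $n$ when needed. Take $\delta\in\mathbb R^p$ with $s$ entries equal to $s^{-1/2}$ and the rest zero. Define $P_{z,\delta}$ by
$$\mathbf y\sim N(0,I_n),\qquad\mathbf X=(\kappa\mathbf y+\rho z)\delta'+\Gamma,$$
where $\Gamma$ is an independent standard Gaussian matrix. Matching means and covariances shows that this is model (1) with
$$\Sigma=I_p+\kappa^2\delta\delta',\quad\gamma=\frac{\kappa\delta}{1+\kappa^2},\quad\sigma^2=\frac1{1+\kappa^2},\quad\mu_{g1}=-\mu_{g0}=\frac{\rho z_g\delta}{\sqrt{2m}},\quad\phi_g=-\frac{\theta_g}2,$$
and
$$\theta=-\beta_0z,\qquad\beta_0=\sqrt{\frac2m}\,\frac{\rho\kappa}{1+\kappa^2}\ \ge\ \kappa\sqrt{G\rho^2/n}.\tag{4}$$
Since $\|\mu_{g1}-\mu_{g0}\|^2=4G\rho^2/n\le1$, this law lies in $\mathcal P$.

Let $L_{z,\delta}=dP_{z,\delta}/dP_0$. For two parameter values, put
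$$t=\langle\delta,\delta^*\rangle,\qquad V=\langle\kappa\mathbf y+\rho z,\ \kappa\mathbf y+\rho z^*\rangle.$$
Given $\mathbf y$, the model is a Gaussian shift. Let $L^{\le d}$ be the conditional projection of $L$ onto polynomials in $\mathbf X$ of degree at most $d$. The Hermite expansion (see Kunisky et al., 2019) gives
$$\mathbb E_0[L_{z,\delta}L_{z^*,\delta^*}\mid\mathbf y]=e^{tV},\qquad\mathbb E_0[L^{\le d}_{z,\delta}L^{\le d}_{z^*,\delta^*}\mid\mathbf y]=\sum_{0\le l\le d}\frac{(tV)^l}{l!}.\tag{5}$$

For $|u|\le2$, Gaussian integration gives
$$\begin{aligned}\mathbb E_{\mathbf y}e^{uV}&=(1-2u\kappa^2)^{-n/2}\exp\Big\{u\rho^2\langle z,z^*\rangle+\frac{u^2\rho^2\kappa^2\|z+z^*\|^2}{2(1-2u\kappa^2)}\Big\}\\&\le\exp\{3c_*|u|k+u\rho^2\langle z,z^*\rangle\}.\end{aligned}\tag{6}$$
Here we used $|2u\kappa^2|\le1/2$ and $4u^2G\rho^2\kappa^2\le c_*|u|k$. If $z,z^*$ are independent and uniform, then $\cosh x\le e^{x^2/2}$ yields
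$$\mathbb Ee^{uV}\le\exp\{3c_*|u|k+u^2G\rho^4/2\}.\tag{7}$$

Throughout, the supports of $\delta,\delta^*$ are independent and uniform. Let $j$ be the size of their intersection. Then $t=j/s$, $e^{tk}=p^j$, and each value $j$ has probability at most $\binom sj(s/p)^j\le(s^2/p)^j$. By Assumption 3,
$$\Xi:=G\sum_{j\ge1}\big(s^2p^{5\sqrt{c_*}-1}\big)^j\le2p^{-\eta/2}\to0.\tag{8}$$
We write $\bar P$ for the joint law of the random parameters and the data, and $\bar L$ for the prior average of $L_{z,\delta}$.

#### B.2 Proof of Theorem 2 and Theorem 3(i)

For Theorem 2 set $d=k$, and note that $\psi(k)\le\sqrt{k/n}$. Write $\omega=\omega(d)$. We may assume that $K$ is finite, since $\psi$ is constant for large $K$. Let $R$ be the risk of $\hat\theta$, which we may also assume finite.

*One subgroup.* Suppose the list contains $[G]$. Take $z=\mathbf 1$ and $G\rho^2=c_*k$. By (5), (6) and (8), $\mathbb E_0\bar L^2\le1+\Xi$. Cauchy–Schwarz gives
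$$\beta_0\le|\mathbb E_{\bar P}\hat\beta_{[G]}+\beta_0|+|\mathbb E_0\bar L\hat\beta_{[G]}|\le3R,$$
and $\beta_0\ge c_*k/n$ by (4). Now change $P_0$ only by setting $\theta_g=-2\phi_g=n^{-1/2}$ for all $g$. The likelihood ratio has second moment $e^{1/4}$, so the same argument gives $n^{-1/2}\le3R$. This proves both results when $\omega\le d$.

*Many subgroups.* Suppose $\omega>d$. Then $K>p\ge4G$. Put $K'=\lfloor K/3\rfloor$ and draw $K'$ independent uniform sign vectors. Form $\mathcal S$ from their nonempty positive and negative sets, the $G$ singletons, and $[G]$. This list has at most $K$ members.

Let the prior choose one of the $K'$ vectors uniformly and multiply it by a random sign to obtain $z$. Take
$$G\rho^2=c_*\min\{k\omega/d,\ n\}.$$
Then $G\rho^4\le c_*^2k^2/d$, and (4) gives $\beta_0\ge c\min\{\psi(d),\sqrt{k/n}\}$.

For Theorem 2, let $\Lambda_g$ be the prior average of $z_gL_{z,\delta}$ and let $f(x)=e^x$. For Theorem 3(i), use $L^{\le d}_{z,\delta}$ and $f(x)=\sum_{l\le d}x^l/l!$ instead. By (5),
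$$\chi:=\sum_g\mathbb E_0\Lambda_g^2=\mathbb E[\langle z,z^*\rangle f(tV)].$$
We bound the average of $\chi$ over the random list. The event $j=0$ contributes zero, by sign symmetry.

Fix $j\ge1$ and put $u=\min\{t,\ d/(\sqrt{c_*}\,k)\}$. Then
$$|f(tV)|\le p^{\sqrt{c_*}\,j}e^{u|V|}.$$
For Theorem 2 this holds because $u=t$. For Theorem 3(i) it holds because $|f(tV)|\le(t/u)^de^{u|V|}$ and $(t/u)^d=\max\{1,\sqrt{c_*}\,tk/d\}^d\le e^{\sqrt{c_*}\,tk}$.

If $z,z^*$ come from different indices among the $K'$ vectors, they are independent and uniform. Then (7) gives
$$\mathbb Ee^{2u|V|}\le2\exp\{6c_*uk+2c_*^2u^2k^2/d\}\le2p^{8c_*j},$$
and so $\mathbb E[|\langle z,z^*\rangle|e^{u|V|}]\le\sqrt{2G}\,p^{4c_*j}$.

The indices coincide with probability $1/K'$. Since $uG\rho^2\le\sqrt{c_*}\log K$, inequality (6) bounds the contribution of this case to $\mathbb E[|\langle z,z^*\rangle|e^{u|V|}]$ by
$$2Gp^{3c_*j}K^{\sqrt{c_*}}/K'\le2Gp^{3c_*j}.$$
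Summing over $j$ shows that the average of $\chi$ is at most $4\Xi$. We may therefore fix a list, not depending on the estimator, for which $\chi\le1$.

The singletons give $\mathbb E_0\hat\theta_g^2\le GR^2$. Hence
$$|\mathbb E_{\bar P}\langle z,\hat\theta\rangle|=\Big|\sum_g\mathbb E_0\hat\theta_g\Lambda_g\Big|\le GR\sqrt\chi\le GR.$$
The nonempty positive and negative sets of $z$ belong to $\mathcal S$, so $\mathbb E_{\bar P}|\langle z,\hat\theta-\theta\rangle|\le2GR$. Since $\langle z,\theta\rangle=-G\beta_0$, we conclude that $\beta_0\le3R$. The list contains $[G]$, so $n^{-1/2}\le3R$ as well. ∎

#### B.3 Proof of Theorem 3(ii)

Take $z=\mathbf 1$ and $\rho^2=c_*\min\{k,n/G\}$. By (4), $\beta_0\ge c_*\min\{\sqrt G\,k/n,\sqrt{k/n}\}$.

Let $L^0=\mathbb E_0[\bar L\mid\mathcal C]$, and let $L^g$ be the conditional expectation of $\bar L$ given $\mathcal C$ and the $g$th row of $D$. Thus $L^g$ is the mixture likelihood ratio after the other rows of $D$ are deleted. The first identity in (5) and the bound in (6) apply to the remaining rows, with $\langle z,z^*\rangle$ replaced by 1. Since $\rho^2\le c_*k$, they give $\mathrm{Var}_0(L^g)\le\Xi/G$.

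Under $P_0$, the rows of $D$ and $\mathcal C$ are mutually independent. So the terms of
$$\tilde L=L^0+\sum_g(L^g-L^0)$$
are orthogonal, and $\mathrm{Var}_0(\tilde L)\le\sum_g\mathrm{Var}_0(L^g)\le\Xi$. Moreover, the conditional expectation of $\tilde L$ given $\mathcal C$ and the $g$th row of $D$ is $L^g$.

Let $R$ be the supremum in the theorem, assumed finite. Given $\mathcal C$, the estimator $\hat\beta_S$ is a sum of independent terms under $P_0$. Centering them conditionally writes $\hat\beta_S$ as a sum of square-integrable functions, each depending on $\mathcal C$ and at most one row of $D$. Therefore
$$|\mathbb E_{\bar P}\hat\beta_S|=|\mathbb E_0\tilde L\hat\beta_S|\le R\sqrt{1+\Xi}.$$
Since $\beta_S=-\beta_0$ under every alternative, $\beta_0\le3R$. ∎

#### B.4 Proof of Corollary 2

Let $z$ be uniform on $\{\pm1\}^G$ and take $G\rho^2=c_*\sqrt{kG}$. By (4), $\sqrt n\,\beta_0\ge c_*(k^3G/n^2)^{1/4}\to\infty$.

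Given $j$, inequality (7) gives $\mathbb Ee^{2tV}\le p^{8c_*j}$. Hence $\mathrm{Var}_0(\bar L)\le\Xi\to0$, and the two accuracy conditions on $\hat\theta$ also hold under $\bar P$.

Let $\Omega$ be the prior average of $zz'L_{z,\delta}$. We have $\mathbb E_0\operatorname{tr}\Omega=G=\mathbb E\langle z,z^*\rangle^2$ and $\mathbb E\langle z,z^*\rangle^4\le3G^2$. By (5), Cauchy–Schwarz and (8),
$$\mathbb E_0\|\Omega-I_G\|_F^2=\mathbb E[\langle z,z^*\rangle^2(e^{tV}-1)]\le\sqrt3\,\Xi\to0.$$
Thus every statistic $w$ with $\|w\|\le1$ satisfies
$$\mathbb E_{\bar P}\langle z,w\rangle^2=\mathbb E_0[w'\Omega w]\le1+o(1).$$
Taking $w=\hat\theta/\|\hat\theta\|$, with $w=0$ if $\hat\theta=0$, gives $\langle z,\hat\theta\rangle=O_p(G/\sqrt n)$ under $\bar P$. For $S=\{g:z_g=1\}$ we have $\pi_S=1/2+O_p(G^{-1/2})$, and so
$$\hat\beta_S=\frac{\langle\mathbf 1+z,\hat\theta\rangle}{2|S|}=O_p(n^{-1/2}).$$

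Now add $\beta_0z_g$ to the treated outcomes of each atom $g$. The new law lies in $\mathcal P$ and has $\theta=0$. By equivariance, the estimate for $S$ becomes $\beta_0+O_p(n^{-1/2})$. The event
$$\{|\pi_S-1/2|\le G^{-1/4},\ \hat\beta_S\ge\beta_0/2\}$$
therefore has probability tending to one on average over $(z,\delta)$, and hence along some deterministic sequence of $(z,\delta)$. ∎

## References

Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing. *JRSS B* 80.

Ben-Michael, E., Feller, A. and Rothstein, J. (2023). Varying impacts of letters of recommendation on college admissions. *Ann. Appl. Statist.* 17. arXiv:2008.04394.

Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Ann. Statist.* 41.

Bickel, P. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.

Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

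Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.* 50.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

Ding, Y., Kunisky, D., Wein, A. and Bandeira, A. (2024). Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.* 24.

Guo, X. and He, X. (2021). Inference on selected subgroups in clinical trials. *JASA* 116.

Guo, X., Wei, L., Wu, C. and Wang, J. (2021). Sharp inference on selected subgroups in observational studies. arXiv:2102.11338.

Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. *SIAM Review* 53.

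Irish, K., Zubizarreta, J. and Luedtke, A. (2026). Simple covariate adjustment for many estimands using stable balancing weights. arXiv:2609.01638.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR* 15.

Johnstone, I. and Lu, A. (2009). On consistency and sparsity for principal components analysis in high dimensions. *JASA* 104.

Kunisky, D., Wein, A. and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.

Lee, J., Liu, Q., Sun, Y. and Taylor, J. (2017). Communication-efficient sparse regression. *JMLR* 18.

Mitra, R. and Zhang, C.-H. (2016). The benefit of group sparsity in group inference with de-biased scaled group Lasso. *Electron. J. Statist.* 10. arXiv:1412.4170.

Persson, J., Bakker, J., Bohle, D., Feuerriegel, S. and von Wangenheim, F. (2026). Detecting and mitigating group bias in heterogeneous treatment effects. arXiv:2602.20383.

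Raskutti, G., Wainwright, M. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *JMLR* 11.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B* 76.
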